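# SHARPNESS BY A SINGLE SWAP: IDENTIFYING RECOURSE RISK WITHOUT FLOWS OR INDUCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a recourse recommendation succeeds depends on what the applicant does and on which model later judges the result. If only the two marginal laws are known, the failure probability ranges over an interval. The main theorem of *Recourse as a Contract* shows that, on finite spaces, set certificates attain both ends of this interval. It is a form of Strassen's theorem and is proved there by reduction to max-flow min-cut. We give a direct proof. Among the couplings of largest risk, take one with the most atoms. The model paths on which it allows a success form an optimal certificate, and one exchange of mass between two atoms shows this. The argument has no network, augmenting path, induction, duality theorem or rational approximation. It needs only the fact that a continuous function on a compact set has a maximum.

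## 1 Introduction

An institution that advises rejected applicants can learn how they respond from one data source and how its classifier changes from another. Neither source shows how responses and future models are paired. Anonymous (2027), which we call the source paper, handles this with a *set certificate*. Given a set $C$ of model paths, the certificate adds the probability of leaving $C$ to the probability of a response that some member of $C$ rejects. The sum bounds the risk under every coupling. The question is whether anything is lost: *does some coupling have risk equal to the best certificate?*

The source paper's main theorem, its Theorem 3.1, answers yes on finite spaces. Its proof converts couplings into flows and certificates into cuts, and leaves the central equality to the max-flow min-cut theorem. Other proofs obtain that equality from induction, linear programming duality or an auxiliary balancing problem (Section 5). We read it off a suitably chosen coupling.

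**Contributions.** (1) We prove the sharp-identification theorem at full strength, using one extremal choice and one swap (Theorem 3.1, proved in Appendix B.1). (2) The same argument identifies the smallest optimal certificate and covers countable spaces (Proposition A.1). (3) For completeness, we also prove the source paper's finite-sample contract, without its assumption that the two calibration samples are independent (Theorem 4.1). Our claim of a simpler proof concerns (1).

The min–max formula is classical (Strassen, 1965; see Koperberg, 2024, Proposition 6). Working with an optimizer of largest support is an old idea, related to the averaging of maximal flows by Ford & Fulkerson (1956) and to strict complementarity (Goldman & Tucker, 1956). The swap is the two-point case of cyclical monotonicity (Villani, 2009). The set it produces is the analogue of the vertices missed by some maximum matching (Dulmage & Mendelsohn, 1958). What we add is the observation that, for a coupling of largest support, a single swap finishes the proof. We know of no earlier proof in this form.

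## 2 Problem formulation

A response record $Z$ has law $Q$. It specifies the applicant's state after acting and a return time $T\in\{1,\dots,\bar t\}\cup\{\infty\}$. A model path $\vartheta=(\vartheta_t)_{t\le\bar t}$ has law $\nu$. A pair *fails* if the applicant never returns or if $\vartheta_T$ rejects the state, and it *succeeds* otherwise. Write $F$ for the set of failing pairs and $\ell=\mathbf 1_F$. In Section 3, $F$ may be any measurable subset of the product space.

Let $\Pi(Q,\nu)$ be the set of couplings of $Q$ and $\nu$. The *risk* of $\varpi\in\Pi(Q,\nu)$ is $J(\varpi)=\varpi(F)$. An *atom* of $\varpi$ is a pair $(z,\vartheta)$ of positive mass. For a set $C$ of paths, put

$$B_C=\{z:\ \ell(z,\vartheta)=1\text{ for some }\vartheta\in C\},\qquad A_C=\{z:\ \ell(z,\vartheta)=1\text{ for all }\vartheta\in C\}.$$

## 3 Sharpness without flows

**Theorem 3.1** (Sharp identified set; Theorem 3.1 of the source paper).

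(i) (Validity.) *If $C$, $A_C$ and $B_C$ are measurable, then every $\varpi\in\Pi(Q,\nu)$ satisfies*
$$Q(A_C)+\nu(C)-1\ \le\ J(\varpi)\ \le\ Q(B_C)+\nu(C^c).$$

(ii) (Sharpness.) *If $Q$ and $\nu$ have finite support, then the range of $J$ on $\Pi(Q,\nu)$ is $[J^\downarrow,J^\uparrow]$, where*
$$J^\uparrow=\min_{C\subseteq\operatorname{supp}\nu}\{Q(B_C)+\nu(C^c)\},\qquad J^\downarrow=\max_{C\subseteq\operatorname{supp}\nu}\{Q(A_C)+\nu(C)-1\}.$$

**Corollary 3.2** (Certain failure). *For finite supports, some coupling has risk one exactly when $Q(B_C)\ge\nu(C)$ for all $C\subseteq\operatorname{supp}\nu$.*

**The swap.** Take a coupling of largest risk with as many atoms as possible, and let $C$ consist of the paths in its successful atoms. The one substantial step is to show that an atom $(z,\vartheta)$ with $z\in B_C$ fails and has $\vartheta\in C$. For such a $z$ there is a successful atom $(z',\vartheta')$ whose path fails $z$. Move a small mass $h$ as follows:

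$$\begin{array}{c|cl} & \vartheta & \ \vartheta'\\ \hline z & -h & +h\quad\text{(fails)}\\ z' & +h & -h\quad\text{(succeeds)}\end{array}$$

The second column gains failure mass $h$, and the first can lose at most $h$. The risk was already maximal, so the first column loses exactly $h$. Hence $(z,\vartheta)$ fails and $(z',\vartheta)$ succeeds. The number of atoms was also maximal, so $(z',\vartheta)$ was an atom before the swap. This puts $\vartheta$ in $C$.

**Why the most atoms.** An arbitrary maximizer would not do. Let $Q$ be uniform on $\{1,2\}$, let $\nu$ be uniform on $\{a,b\}$, and let failure mean $z=1$. Every coupling has risk $1/2$. The coupling supported on $(1,a)$ and $(2,b)$ gives $C=\{b\}$, whose certificate is $1$. The product coupling gives $C=\{a,b\}$, whose certificate is $1/2$.

## 4 End-to-end certification from dependent samples

The source paper's finite-sample contract uses only the validity half of the theory. We recall its construction.

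Fix real-valued scores $\psi_t$ in advance; if they are fitted on an independent pilot sample, condition on that sample. Put $\Psi(\vartheta)=\max_t\psi_t(\vartheta_t)$. The *robust loss* $\ell_r(z)\in\{0,1\}$, assumed measurable, equals one if the applicant does not return, or returns at time $t$ in a state rejected by some model $\theta$ with $\psi_t(\theta)\le r$. It is nondecreasing in $r$, and

$$\ell(z,\vartheta)\le \ell_r(z)+\mathbf 1\{\Psi(\vartheta)>r\}.\tag{1}$$

There are finitely many cells $c$, each a context and a recommendation. A cell has a calibration law $Q_c^{\rm cal}$ and a deployment law $Q_c^{\rm dep}$, under which $\ell_r$ has means $R_c^{\rm cal}(r)$ and $R_c^{\rm dep}(r)$.

**Assumptions.** Given its size $N_c$, the log of cell $c$ is i.i.d. from $Q^{\rm cal}_c$, as it is under randomized logging. The drift sample consists of $n_d$ i.i.d. paths from $\nu$. At each radius used, $R_c^{\rm dep}(r)\le R_c^{\rm cal}(r)+\varepsilon$, where $\varepsilon\ge0$.

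**Procedure.** Fix $\tau\in[0,1]$, error levels $\delta_b,\delta_d\in(0,1)$ and a finite grid $\Gamma\subset(0,1)$. Write $b_{n,u}(k)=\mathbb P\{\mathrm{Bin}(n,u)\le k\}$, and let $K_c(r)$ count the logged records of cell $c$ with $\ell_r=1$.

1. For $\gamma\in\Gamma$, let $k_\gamma$ be the least $k\in\{1,\dots,n_d\}$ with $\mathbb P\{\mathrm{Bin}(n_d,1-\gamma)\ge k\}\le\delta_d/|\Gamma|$. Let $\hat r_\gamma$ be the $k_\gamma$-th smallest value of $\Psi$ in the drift sample, or $\infty$ if no $k$ qualifies.
2. Whenever $\eta_\gamma=\tau-\gamma-\varepsilon$ is positive, put $p_{c,\gamma}(r)=b_{N_c,\eta_\gamma}(K_c(r))$.
3. Apply Holm's rule to the $m$ values $p_{c,\gamma}(\hat r_\gamma)$: in increasing order, reject for as long as the $i$-th value is at most $\delta_b/(m-i+1)$. Certify $c$ if some $(c,\gamma)$ is rejected.

The *fixed-set variant* uses one prespecified radius $r_0$. It replaces $\gamma$ by the Clopper–Pearson bound $\hat\gamma=\sup\{u:b_{n_d,u}(L)>\delta_d\}$, where $L$ counts the drift paths with $\Psi>r_0$.

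**Theorem 4.1** (End-to-end contract; extends Theorem 4.6 of the source paper). *For either procedure, the probability of certifying some cell $c$ with $\sup_{\varpi\in\Pi(Q_c^{\rm dep},\nu)}J(\varpi)>\tau$ is at most $\delta_b+\delta_d$. The behavioral logs and the drift sample may be arbitrarily dependent.*

The source paper uses independence in order to condition on the selected radii. Monotonicity in $r$ makes this unnecessary, as in the risk-control argument of Bates et al. (2021). The other ingredients are those of Wilks (1941), Clopper & Pearson (1934) and Holm (1979), and are proved where we use them.

## 5 Related work

**Flows.** The source paper builds a network, completes a flow to a coupling, identifies cuts with certificates, and invokes max-flow min-cut. Making this self-contained adds the usual argument (Ford & Fulkerson, 1957): define reachability in the residual graph, augment along a path of arbitrary length, and evaluate the resulting cut. The paths and the completion step remain when that argument is specialized to a bipartite graph. Our proof starts from the same existence of a maximizer, but it stays inside $\Pi(Q,\nu)$ and changes at most four entries, once.

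**Matchings and induction.** The theorems of Hall and Kőnig have very short inductive proofs (Halmos & Vaughan, 1950; Rizzi, 2000; Sebő, 2026, Section 1.3). These concern unit masses. Reaching Theorem 3.1 from them takes vertex replication, completion of the matching, and a limit over rational marginals, as in Koperberg (2024, Section 3.2). Koperberg also gives a proof of the finite Strassen theorem from first principles, and is the closest work to ours in aim. That proof uses one induction to find a subforest satisfying Hall's condition and a second to build the coupling. It yields Corollary 3.2, and the min–max formula needs a further reduction.

**Duality and balancing.** One can apply linear programming or transport duality (Kellerer, 1984; Villani, 2009) and round the dual functions to indicators. The main work then lies in the duality theorem. Balanced assignments (Hajek, 1990) give another route, and Gonczarowski & Tennenholtz (2016) derive a fractional Hall theorem from equilibria of this kind. That route can also avoid augmenting paths. To give Theorem 3.1, however, it must solve an auxiliary balancing problem, select a level set of the loads, trim the overloads and complete the remainder to a coupling. Here the objective is the risk itself, and the optimizer is already the required coupling.

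## 6 Conclusion and limitations

A worst-case coupling with the most atoms displays its own certificate: the paths on which it allows a success. One swap verifies this and gives the sharp risk interval for arbitrary real marginals.

**Limitations.** (i) Theorem 3.1 is known, and our contribution is its proof. (ii) The swap uses fractional mass, so it does not give the integrality assertion in Kőnig's theorem, which Theorem 3.1 does not need. (iii) We make no sharpness claim for continuous laws.

## AI use statement

This paper was written by an AI model. Its proofs have not been machine-checked.

## Reproducibility statement

Appendix B proves every stated result and uses no theorem from the cited works. There are no experiments.

## A Additional results

**Proposition A.1** (Smallest certificate and countable spaces). *(a) The set $C$ constructed in Section 3 is contained in every set attaining the minimum in Theorem 3.1(ii). In particular, it does not depend on which maximizer with the most atoms is chosen. (b) Theorem 3.1(ii) holds on countable discrete spaces, with all extrema attained.*

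## B Proofs

### B.1 Proof of Theorem 3.1

**Validity.** For all $z$ and $\vartheta$,

$$\mathbf 1\{z\in A_C\}-\mathbf 1\{\vartheta\notin C\}\ \le\ \ell(z,\vartheta)\ \le\ \mathbf 1\{z\in B_C\}+\mathbf 1\{\vartheta\notin C\}.\tag{2}$$

For $\vartheta\in C$ this follows from the definitions of $A_C$ and $B_C$, and for $\vartheta\notin C$ from $0\le\ell\le1$. Integrating gives (i).

**Sharpness.** The couplings form a nonempty compact convex set of matrices and $J$ is linear, so its range is a closed interval $[J^\downarrow,J^\uparrow]$. Among the couplings maximizing $J$, choose $\varpi$ with the most atoms, and put

$$C=\{\vartheta:\ \varpi\text{ has an atom }(z,\vartheta)\text{ with }\ell(z,\vartheta)=0\}.$$

We claim that every atom $(z,\vartheta)$ of $\varpi$ satisfies

$$\ell(z,\vartheta)=\mathbf 1\{z\in B_C\}+\mathbf 1\{\vartheta\notin C\}.\tag{3}$$

Suppose $z\notin B_C$. If $\vartheta\in C$, both sides are $0$ by the definition of $B_C$. If $\vartheta\notin C$, both sides are $1$ by the definition of $C$.

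Suppose $z\in B_C$. Then there is an atom $(z',\vartheta')$ with $\ell(z',\vartheta')=0$ and $\ell(z,\vartheta')=1$; in particular $z'\ne z$. Take $h>0$ smaller than the masses of both atoms. Move mass $h$ from $(z,\vartheta)$ to $(z,\vartheta')$, and mass $h$ from $(z',\vartheta')$ to $(z',\vartheta)$. The result is a coupling $\varpi'$ whose atoms include $(z',\vartheta)$ and every atom of $\varpi$. (This is also true when $\vartheta=\vartheta'$ and nothing moves.) By optimality,

$$0\ \ge\ J(\varpi')-J(\varpi)\ =\ h\,\big[\,1-\ell(z,\vartheta)+\ell(z',\vartheta)\,\big].$$

This forces $\ell(z,\vartheta)=1$ and $\ell(z',\vartheta)=0$, so $\varpi'$ is also a maximizer. It cannot have more atoms than $\varpi$, so $(z',\vartheta)$ is an atom of $\varpi$. Hence $\vartheta\in C$, and both sides of (3) are $1$.

Integrating (3) against $\varpi$ gives $J^\uparrow=Q(B_C)+\nu(C^c)$, and by (i) no set gives a smaller value.

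Finally, replacing $\ell$ by $1-\ell$ replaces $J$ by $1-J$ and $B_C$ by the complement of $A_C$. The formula just proved then reads $1-J^\downarrow=\min_C\{2-Q(A_C)-\nu(C)\}$, which is the lower endpoint. □

### B.2 Proofs of Corollary 3.2 and Proposition A.1

**Corollary 3.2.** By Theorem 3.1(ii), $J^\uparrow=1$ exactly when $Q(B_C)+1-\nu(C)\ge1$ for every $C$. □

**Proposition A.1.** (a) Let $D$ attain the minimum, and let $\varpi$ be as in Appendix B.1. The upper inequality in (2), written for $D$, has equal $\varpi$-integrals on both sides, so it is an equality at every atom. At a successful atom this requires $\vartheta\in D$. Thus $C\subseteq D$.

(b) By a diagonal argument, every sequence of couplings has an entrywise convergent subsequence. Each row is dominated by $\nu$ and each column by $Q$, so the limit is a coupling. Entrywise convergence of probability mass functions to a probability mass function implies convergence in $\ell^1$. Hence $J$ attains its extrema, and by convexity its range is a closed interval.

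For each pair that is an atom of some maximizer, choose one such maximizer. Mix these countably many couplings with positive weights. The mixture $\varpi$ is a maximizer whose atoms include those of every maximizer. The swap in Appendix B.1 therefore creates no new atom, and the rest of that proof is unchanged. □

### B.3 Proof of Theorem 4.1

We use two elementary facts. First,

$$K\sim\mathrm{Bin}(n,u)\text{ with }u\ge\eta\quad\Longrightarrow\quad\mathbb P\{b_{n,\eta}(K)\le\alpha\}\le\alpha.\tag{4}$$

Indeed, $b_{n,\eta}\ge b_{n,u}$, and the event $\{b_{n,u}(K)\le\alpha\}$ is either empty or equal to $\{K\le k\}$ for some $k$ with $b_{n,u}(k)\le\alpha$.

Second, if Holm's rule rejects a member of a set $M$ of tested indices, then some member of $M$ has $p$-value at most $\delta_b/|M|$. This holds because the first member of $M$ in the ordering is rejected, and its rank $i$ satisfies $m-i+1\ge|M|$.

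Call a cell *unsafe* if its supremal deployment risk exceeds $\tau$. This property does not depend on the data, and we may assume that some cell has it. Integrating (1) and applying the shift budget shows that an unsafe cell satisfies, at each radius used,

$$R_c^{\rm cal}(r)>\tau-\varepsilon-\nu\{\Psi>r\}.\tag{5}$$

**Calibrated radii.** Let $q_\gamma$ be the least $r$ with $\nu\{\Psi\le r\}\ge1-\gamma$, so that $\nu\{\Psi<q_\gamma\}\le1-\gamma$. For $\hat r_\gamma<q_\gamma$ to occur, $k_\gamma$ must exist and at least $k_\gamma$ drift scores must lie below $q_\gamma$. This has probability at most $\delta_d/|\Gamma|$. Hence the event $\mathcal E$ that $\nu\{\Psi>\hat r_\gamma\}\le\gamma$ for all $\gamma\in\Gamma$ has probability at least $1-\delta_d$.

Let $M$ be the nonrandom set of pairs $(c,\gamma)$ with $c$ unsafe and $\eta_\gamma>0$. If $M$ is empty, no unsafe cell is certified. Otherwise put $\alpha=\delta_b/|M|$ and $I_{c,\gamma}=\{r:R_c^{\rm cal}(r)\ge\eta_\gamma\}$. On $\mathcal E$, inequality (5) gives $\hat r_\gamma\in I_{c,\gamma}$ for every $(c,\gamma)\in M$. By the second fact, certifying an unsafe cell on $\mathcal E$ then requires one of the events

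$$\mathcal D_{c,\gamma}=\{p_{c,\gamma}(r)\le\alpha\text{ for some }r\in I_{c,\gamma}\},\qquad(c,\gamma)\in M.$$

If $I_{c,\gamma}$ is empty, so is this event. Otherwise choose $r_1\ge r_2\ge\cdots$ in $I_{c,\gamma}$ such that every element of $I_{c,\gamma}$ is at least some $r_n$. Since $p_{c,\gamma}$ is nondecreasing in $r$, the event $\mathcal D_{c,\gamma}$ is the increasing union of the events $\{p_{c,\gamma}(r_n)\le\alpha\}$. Each has probability at most $\alpha$, by (4) conditionally on $N_c$. Thus $\mathbb P(\mathcal D_{c,\gamma})\le\alpha$, and the total error is at most $\delta_d+|M|\alpha=\delta_d+\delta_b$.

**Fixed set.** Put $\gamma_0=\nu\{\Psi>r_0\}$. If $\hat\gamma<\gamma_0$, then $b_{n_d,\gamma_0}(L)\le\delta_d$, which by (4) has probability at most $\delta_d$. If $\hat\gamma\ge\gamma_0$, then (5) gives $u_c:=R_c^{\rm cal}(r_0)>\tau-\hat\gamma-\varepsilon$ for every unsafe cell. Either no cell is tested, or all are and each unsafe cell has $p$-value at least $b_{N_c,u_c}(K_c(r_0))$.

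Let $M$ now be the set of unsafe cells. When $\hat\gamma\ge\gamma_0$, certifying one of them requires $b_{N_c,u_c}(K_c(r_0))\le\delta_b/|M|$ for some $c\in M$. By (4) and a union bound, this has probability at most $\delta_b$. The total error is again at most $\delta_d+\delta_b$. □
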